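\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newcommand{\arcs}{\mathcal A}
\newcommand{\edges}{\mathcal E}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The algebra of Kolmogorov's condition from one permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pistone and Rogantin proved that Kolmogorov's reversibility conditions on a finite simple graph generate a toric ideal, whose Graver basis consists of the binomials of the cycles. We give a short self-contained proof, valid over any field. Two monomials with the same image under the toric map give rise to a permutation, and its orbits are the cycles to be reversed in order to pass from one monomial to the other. The universal Gr\"obner basis comes from the same observation.
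\end{abstract}

\section{Introduction}

Let $\mathcal G=(V,\edges)$ be a finite graph with at least two vertices and without loops or multiple edges. An edge $\overline{vw}$ carries two arcs, $v\to w$ and $w\to v$, and $\arcs$ is the set of all arcs. The \emph{tail} of $v\to w$ is $v$. A Markov matrix $P$ on $V$ has support $\mathcal G$ when its positive off-diagonal entries are exactly the $P_{v\to w}$ with $(v\to w)\in\arcs$. It is \emph{reversible} when the \emph{detailed balance} equations
\begin{equation}\label{eq:db}
\kappa(v)P_{v\to w}=\kappa(w)P_{w\to v},\qquad (v\to w)\in\arcs,
\end{equation}
have a positive solution $\kappa$.

Kolmogorov's condition expresses reversibility without $\kappa$: the product of the transitions around a closed path must be the same in both directions. The main theorem of \citet[Th.~2]{PR} says that these binomial equations generate the toric ideal of an explicit matrix, and that those coming from cycles form its Graver basis. Our aim is a simpler proof of this theorem.

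Section~\ref{sec:background} fixes the notation and recalls Kolmogorov's theorem, for which see \citet{Kelly} and \citet{Suomela}.

Section~\ref{sec:algebra} contains the proof, which consists of Proposition~\ref{prop:key} and its application in Theorem~\ref{th:main}. It needs no result on cycle spaces, unimodular matrices or toric ideals. We then recover the results of \citet{PR} on the detailed balance ideal and on the parameterization of reversible matrices with connected support. All these statements are known. The same toric ideal is a unimodular Lawrence ideal in the sense of \citet{BPS}, and it is the ideal of the quasi-symmetry model, see \citet[\S6.2]{DSS} and \citet{KMS}. Related ideals for reaction networks appear in \citet{CDSS}.

Section~\ref{sec:discussion} compares the proof with the earlier ones and gives the sources of the ideas it uses.

\section{Background}\label{sec:background}

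\subsection{Paths and cycles}

A \emph{path} is a sequence $\omega=v_0v_1\cdots v_n$ in which consecutive vertices are adjacent; vertices may be repeated. We write
\[
r(\omega)=v_n\cdots v_1v_0,\qquad P^\omega=P_{v_0\to v_1}\cdots P_{v_{n-1}\to v_n}.
\]
The path is \emph{closed} if $v_n=v_0$. A \emph{cycle} is a closed path with $n\ge3$ and $v_1,\dots,v_n$ distinct, taken up to the choice of its starting point. Thus $\omega$ and $r(\omega)$ are different cycles. For two cycles $\omega,\omega'$, with the $P_a$ regarded as indeterminates,
\begin{equation}\label{eq:antichain}
P^{\omega'}\text{ divides }P^{\omega}\quad\Longrightarrow\quad\omega'=\omega .
\end{equation}
Indeed, only one arc of $\omega$ leaves each of its vertices, so a cycle that uses only arcs of $\omega$ has to follow $\omega$.

\begin{example}[Running example]
As in \citet{PR}, take the square with vertices $1,2,3,4$ and add the diagonal $\overline{24}$. Its cycles are $\omega_A=1241$, $\omega_B=2342$, $\omega_C=12341$ and their reversals.
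\end{example}

\subsection{Kolmogorov's theorem}

We include this classical result with its usual proof. It is needed only in Sections~\ref{sec:db} and~\ref{sec:param}, after the main theorem.

\begin{proposition}[Kolmogorov]\label{prop:K}
Let $\mathcal G$ be connected and let $P_a$, $a\in\arcs$, be non-zero elements of a field. Then $P^\omega=P^{r(\omega)}$ for all closed paths $\omega$ if and only if \eqref{eq:db} has a solution with all $\kappa(v)\ne0$. If the $P_a$ are positive reals, $\kappa$ can be taken positive.
\end{proposition}

\begin{proof}
Given $\kappa$, multiply the equations \eqref{eq:db} along $\omega$ and cancel the $\kappa(v)$. For the converse, fix a vertex $v_0$ and put $\kappa(v)=P^\gamma/P^{r(\gamma)}$, where $\gamma$ is a path from $v_0$ to $v$. Another such path $\gamma'$ gives the same value, because $\gamma$ followed by $r(\gamma')$ is closed. Appending the arc $v\to w$ to $\gamma$ gives $\kappa(w)=\kappa(v)P_{v\to w}/P_{w\to v}$.
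\end{proof}

\section{Algebraic theory}\label{sec:algebra}

Let $k$ be any field and let $k[P]$ be the polynomial ring in the indeterminates $P_a$, $a\in\arcs$. Monomials have coefficient $1$. Our algebraic terminology is that of \citet{Sturmfels}.

\subsection{The two ideals}

The following objects are those of \citet{PR}. For $\emptyset\ne B\subsetneq V$, the \emph{cocycle vector} $u(B)\in\mathbb Z^\arcs$ has entries $u_{v\to w}(B)=\mathbf 1_B(v)-\mathbf 1_B(w)$.

\begin{definition}[K-ideal and toric ideal]\
\begin{enumerate}
\item The \emph{K-ideal} $K\subset k[P]$ is generated by the binomials $b_\omega=P^\omega-P^{r(\omega)}$ of all closed paths $\omega$. When $\omega$ is a cycle we call $b_\omega$ a \emph{cycle binomial}.
\item The \emph{model matrix} $A$ has as rows the indicator of the two arcs of each edge, and all the cocycle vectors. Its \emph{toric ideal} $I(A)$ is the kernel of the $k$-algebra homomorphism
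\[
h\colon k[P]\to k[s_e^{\pm1},t_B^{\pm1}\colon e\in\edges,\ \emptyset\neq B\subsetneq V],
\qquad
P_{v\to w}\mapsto s_{\overline{vw}}\prod_B t_B^{u_{v\to w}(B)} .
\]
\end{enumerate}
\end{definition}

\begin{definition}[Graver basis]
Consider the binomials $m-m'$, where $m\ne m'$ are monomials with $h(m)=h(m')$. Say that $m_1-m_1'$ is \emph{below} $m-m'$ if $m_1$ divides $m$ and $m_1'$ divides $m'$. The \emph{Graver basis} of $I(A)$ is the set of minimal elements of this partial order.
\end{definition}

A minimal binomial has coprime terms, so it is $P^{z^+}-P^{z^-}$ for a non-zero integer vector $z\in\ker A$. On such binomials, ``below'' is the conformal order of the vectors $z$. Hence the definition agrees with the one in \citet{PR}.

\subsection{Edges and tails}

The \emph{edges} of a monomial $P_{v_1\to w_1}\cdots P_{v_n\to w_n}$ are $\overline{v_1w_1},\dots,\overline{v_nw_n}$, and its \emph{tails} are $v_1,\dots,v_n$. Both lists are unordered and counted with multiplicity.

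\begin{proposition}\label{prop:key}
Let $m,m'$ be monomials of $k[P]$.
\begin{enumerate}
\item $h(m)=h(m')$ if and only if $m$ and $m'$ have the same edges and the same tails.
\item In that case there are a monomial $c$ and cycles $\omega_1,\dots,\omega_l$, $l\ge0$, not necessarily distinct, such that
\begin{equation}\label{eq:key}
m=c\,P^{\omega_1}\cdots P^{\omega_l},\qquad m'=c\,P^{r(\omega_1)}\cdots P^{r(\omega_l)} .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item With $\tau_v=\prod_{B\ni v}t_B$ we have
\begin{equation}\label{eq:split}
h(P_{v\to w})=s_{\overline{vw}}\,\frac{\tau_v}{\tau_w}=\frac{s_{\overline{vw}}}{\tau_v\tau_w}\cdot\tau_v^2 .
\end{equation}
The first factor on the right depends only on the edge and the second only on the tail, so the two lists determine $h(m)$. Conversely, the exponents of the $s_e$ in $h(m)$ give the edges. Once the first factors are divided out, the exponent of $t_{\{v\}}$ is twice the multiplicity of the tail $v$.

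\item As the edges are the same, we can pair the factors of $m$ with those of $m'$ so that paired factors lie on the same edge. They are then equal or opposite. Collecting the equal ones in $c$, we get
\[
m=c\prod_{i=1}^nP_{v_i\to w_i},\qquad m'=c\prod_{i=1}^nP_{w_i\to v_i}.
\]
As the tails are the same, the $w_i$ are a rearrangement of the $v_i$. That is,
\[
w_i=v_{\sigma(i)},\qquad i=1,\dots,n,
\]
for some permutation $\sigma$. Each orbit of $\sigma$ gives a closed path $v_i\,v_{\sigma(i)}\,v_{\sigma^2(i)}\cdots v_i$, and these paths satisfy \eqref{eq:key}.

To obtain cycles, choose $\sigma$ with as many orbits as possible. If one orbit contained $i\ne j$ with $v_i=v_j$, then $(i\;j)\circ\sigma$ would be another valid choice, in which that orbit is split in two and the others are unchanged. So the vertices along each orbit are distinct. No orbit has size $1$, since there are no loops. An orbit of size $2$ contributes the same factor to $m$ and $m'$, and we move it into $c$. The remaining orbits give cycles.\qedhere
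\end{enumerate}
\end{proof}

\begin{example}[Running example, continued]
Let $m=P_{1\to2}^2P_{2\to3}P_{2\to4}P_{3\to4}P_{4\to1}^2$, and obtain $m'$ by reversing every arc. Number the factors as follows:
\[
\begin{array}{c|ccccccc}
i&1&2&3&4&5&6&7\\\hline
v_i&1&2&4&1&2&3&4\\
w_i&2&4&1&2&3&4&1
\end{array}
\]
The permutation $\sigma=(1\,2\,3\,4\,5\,6\,7)$ is valid, and already shows that $m-m'$ is the binomial of a closed path. Since $v_1=v_4$, the permutation $(1\;4)\circ\sigma=(1\,2\,3)(4\,5\,6\,7)$ is valid too. Its orbits give $m=P^{\omega_A}P^{\omega_C}$.
\end{example}

\subsection{Toric ideal}

Items 1 and 2 below are Theorem 2 of \citet{PR}, together with their Proposition~5. Item 3 is their Proposition~6.

\begin{theorem}[Pistone and Rogantin]\label{th:main}
Let $\mathcal G$ be a finite simple graph with at least two vertices, and let $k$ be any field.
\begin{enumerate}
\item $K=I(A)$, and this ideal is generated by the cycle binomials.
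\item The cycle binomials are its Graver basis.
\item For every monomial order $\succ$, the cycle binomials $b_\omega$ with $P^\omega\succ P^{r(\omega)}$ are its reduced Gr\"obner basis.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item For a closed path $\omega$, the monomials $P^\omega$ and $P^{r(\omega)}$ have the same edges and the same tails, so $K\subset I(A)$. Now let $f\in I(A)$, and group its monomials by their image under $h$. Distinct Laurent monomials are linearly independent, so the coefficients in each group sum to zero. By \eqref{eq:key}, the monomials of a group are congruent modulo the cycle binomials. Hence $f$ lies in the ideal generated by the cycle binomials, which is contained in $K$.

\item If $m\ne m'$ and $h(m)=h(m')$, then $l\ge1$ in \eqref{eq:key}, and the cycle binomial $b_{\omega_1}$ is below $m-m'$. By \eqref{eq:antichain}, cycle binomials are non-zero and none is below another. So they are exactly the minimal elements.

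\item Let $m$ be the leading monomial of a non-zero $f\in I(A)$. Its group contains another monomial $m'$, and $m\succ m'$. By \eqref{eq:key}, $P^{\omega_j}\succ P^{r(\omega_j)}$ for some $j$, so the leading monomial of $b_{\omega_j}$ divides $m$. This is the defining property of a Gr\"obner basis. The basis is reduced by \eqref{eq:antichain}, as it contains only one of $b_\omega$ and $b_{r(\omega)}$.\qedhere
\end{enumerate}
\end{proof}

\begin{example}[Running example, continued]
The K-ideal is the prime ideal generated by the cubics $b_{\omega_A}$, $b_{\omega_B}$ and the quartic $b_{\omega_C}$. None of them can be omitted, because by \eqref{eq:antichain} its monomials are not divisible by any monomial of the other two.
\end{example}

The proof of the main theorem is complete. The next two subsections recover the results that accompany it in \citet[Th.~3--5]{PR}.

\subsection{Detailed balance ideal}\label{sec:db}

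Regard the $\kappa(v)$ as further indeterminates. The \emph{detailed balance ideal} $J\subset k[\kappa,P]$ is generated by $\prod_v\kappa(v)-1$ and by the binomials $\kappa(v)P_{v\to w}-\kappa(w)P_{w\to v}$, $(v\to w)\in\arcs$.

\begin{theorem}\label{th:db}\
\begin{enumerate}
\item $J$ is toric, that is, it is the kernel of a homomorphism sending each indeterminate to a Laurent monomial.
\item $J\cap k[P]=K$.
\item Let $\mathcal G$ be connected and let $P\in k^\arcs$ have non-zero entries. Assume that $k$ is algebraically closed, or that $k=\mathbb R$ and $P$ is positive. Then $P$ is a zero of $K$ if and only if $(\kappa,P)$ is a zero of $J$ for some $\kappa\in k^V$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item The ring $L=k[\kappa]/(\prod_v\kappa(v)-1)$ is the Laurent polynomial ring in all but one of the $\kappa(v)$. Each $\kappa(v)$ is a unit of $L$, so we may take the products $\kappa(v)P_{v\to w}$ as the indeterminates of $L[P]$. The remaining generators of $J$ identify these indeterminates in pairs. Hence $k[\kappa,P]/J$ is a polynomial ring $L[\theta_e\colon e\in\edges]$. The quotient map $g$ is monomial, with $g(P_{v\to w})=\theta_{\overline{vw}}/\kappa(v)$.

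\item Two monomials of $k[P]$ have the same image under $g$ exactly when they have the same edges and the multiplicities of the tail $v$ differ by an integer independent of $v$. Monomials with the same edges have the same degree, so this integer is $0$. By Proposition~\ref{prop:key}, $g$ and $h$ therefore divide the monomials of $k[P]$ into the same groups. Both kernels consist of the polynomials whose coefficients sum to zero in each group. Thus $J\cap k[P]=I(A)=K$.

\item One direction follows from $K\subset J$. For the other, take $\kappa$ from Proposition~\ref{prop:K} and divide it by a $\#V$-th root of $\prod_v\kappa(v)$.\qedhere
\end{enumerate}
\end{proof}

Item 3 needs some assumption that provides the root. For a single edge with $P_{1\to2}=1$ and $P_{2\to1}=-1$, the equations force $\kappa(1)^2=-1$.

\subsection{Parameterization}\label{sec:param}

Now let $k=\mathbb R$. Let $\mathcal S$ be a family of non-empty proper subsets of $V$ such that the $u(B)$, $B\in\mathcal S$, span the same real space as all the cocycle vectors. For positive numbers $s_e$, $e\in\edges$, and $t_B$, $B\in\mathcal S$, consider the point
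\begin{equation}\label{eq:param}
P_{v\to w}=s_{\overline{vw}}\prod_{B\in\mathcal S}t_B^{u_{v\to w}(B)}=s_{\overline{vw}}\,\frac{\tau_v}{\tau_w},
\qquad\text{where now }\ \tau_v=\prod_{B\in\mathcal S,\ B\ni v}t_B .
\end{equation}

\begin{theorem}\label{th:param}
Let $\mathcal G$ be connected.
\begin{enumerate}
\item The positive zeros of $K$ are exactly the points \eqref{eq:param}, and $\kappa(v)=\tau_v^{-2}$ solves \eqref{eq:db}.
\item The point $P$ determines $s$, and it determines $\kappa$ up to a common factor. For fixed $s$, two vectors $t,t'$ give the same $P$ if and only if $\sum_{B\in\mathcal S}\log(t_B/t'_B)\,u(B)=0$. In particular, $t$ is identifiable when the $u(B)$, $B\in\mathcal S$, are linearly independent.
\item The reversible Markov matrices with support $\mathcal G$ correspond to the points \eqref{eq:param} such that
\[
\sum_{w\colon\overline{vw}\in\edges}s_{\overline{vw}}\,\tau_w^{-1}\le\tau_v^{-1},\qquad v\in V.
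\]
The invariant probability is proportional to $\tau_v^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Under \eqref{eq:param}, $\tau_v^{-2}P_{v\to w}=s_{\overline{vw}}/(\tau_v\tau_w)$ is symmetric in $v$ and $w$. So \eqref{eq:db} holds, and $P$ is a zero of $K$ by Proposition~\ref{prop:K}. Conversely, let $P$ be a positive zero and take $\kappa>0$ from that proposition. By the assumption on $\mathcal S$ there is $t>0$ with
\[
\sum_{B\in\mathcal S}(\log t_B)\,u(B)=-\frac12\sum_{v\in V}(\log\kappa(v))\,u(\{v\}).
\]
The entry $v\to w$ of this identity gives $\tau_v/\tau_w=(\kappa(w)/\kappa(v))^{1/2}=(P_{v\to w}/P_{w\to v})^{1/2}$. Thus \eqref{eq:param} holds with $s_{\overline{vw}}=(P_{v\to w}P_{w\to v})^{1/2}$.

\item Equation \eqref{eq:param} forces $s_{\overline{vw}}^2=P_{v\to w}P_{w\to v}$, and its logarithm gives the claim on $t$. Equation \eqref{eq:db} fixes the ratio $\kappa(w)/\kappa(v)$ along each edge of the connected graph.

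\item A reversible Markov matrix with support $\mathcal G$ gives a positive zero of $K$. The inequalities say that the off-diagonal entries of each row sum to at most $1$, which is the condition for completing \eqref{eq:param} to a Markov matrix by its diagonal. Summing $\kappa(v)P_{v\to w}=\kappa(w)P_{w\to v}$ over all $v\in V$ shows that $\kappa$ is invariant.\qedhere
\end{enumerate}
\end{proof}

\section{Discussion}\label{sec:discussion}

We know of three earlier routes to Theorem~\ref{th:main}.

The proof of \citet{PR} works in the lattice of exponents. It reduces closed paths to cycles by one iteration, and identifies $\ker A$ through the duality of the cycle and cocycle spaces. It then finds a cycle in the positive part of a lattice vector, and reaches a conformal decomposition by a second iteration. The return to ideals uses the general theorem on binomial generators, and the Gr\"obner property has a separate argument with syzygies.

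The second route goes through unimodularity, see \citet{BPS}. Its briefest form is \citet[Lemma~3.2]{KMS}, which takes a few lines because it quotes the generating set from \citet[\S6.2]{DSS}, the total unimodularity of the matrix, and Propositions 4.11 and 8.11 of \citet{Sturmfels}. The first of these quotations already contains the generation statement of Theorem~\ref{th:main}.

The third route is the most elementary. By Item 1 of Proposition~\ref{prop:key}, $I(A)$ is the toric ideal of the bipartite graph that joins each vertex of $\mathcal G$ to its edges. One may therefore apply the theory of toric ideals of graphs, see \citet{Villarreal} and, for the statistical setting, \citet{HJPS}. Written out, this means reducing to coprime binomials, following an alternating walk until it closes, descending on the degree, and translating the cycles of the bipartite graph back to $\mathcal G$.

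The present proof needs neither the lattice, nor the search for a first cycle, nor the descent. Equality of the tails is by definition the existence of a permutation, and any such permutation gives all the closed paths at once. Since $K$ is defined by closed paths, this already proves $K=I(A)$. The choice of $\sigma$ with the most orbits is needed only for the statements about cycles, and the single identity \eqref{eq:key} then gives all three items of the theorem.

The ingredients are classical, and our contribution is only their use as a direct proof. The factorization \eqref{eq:split} into an edge term and a tail term is the usual form of the quasi-symmetry model \citep{KMS} and of the random walk on a weighted graph \citep{DR}. Matching the incoming with the outgoing arcs at each vertex is a standard way to decompose a balanced directed graph. In the two-row form of our example it goes back to Foata's factorization of multiset permutations, see \citet[\S5.1.2]{Knuth}. Item 2 of Proposition~\ref{prop:key} is a form of the known fact that orientations with equal out-degrees differ by cycle reversals, see \citet{Gioan}. Finally, the cancellation among monomials with the same image is the argument behind \citet[Lemma~4.1]{Sturmfels}.

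\end{document}
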